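\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\setlist{nosep,leftmargin=*}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\tA}{\widetilde A}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
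\renewcommand{\Re}{\operatorname{Re}}

\title{The Lifetime of Emergent Symmetries and the Field Strength\\
Needed for Heisenberg-Limited Hamiltonian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong single-qubit fields create approximate symmetries that protect local
information. Shin, Lee, Marvian and Tong used them to learn many-body
Hamiltonians to precision $\eps$ near the Heisenberg limit, with fields that
grow polylogarithmically in $1/\eps$. Known lower bounds only force the field
to stay away from zero. We prove a lower bound that diverges with the
precision, and we show that it is tight. For an open set of two-body
Hamiltonians on a Bethe lattice, and for every static field pattern of total
strength $W$, however large, all local infinite-temperature correlations decay
at a rate of at least $e^{-C(1+W)}$. Thus no pattern outlives the exponential
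prethermal time scale. Consider learning one coefficient at a cost independent
of system size, with a fixed number of prepared qubits and the others maximally
mixed. For large $W$ the optimal total evolution time is of order
$1/\eps+e^{-\Theta(W)}/\eps^2$, even with adaptivity and arbitrary
measurements. A total field of order $\log(1/\eps)$ is therefore necessary and
sufficient for the Heisenberg limit. For fields with arbitrary time dependence,
including pulses of finite duration, a positive power of $\log(1/\eps)$ is
still necessary. No thermalization hypothesis is assumed.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the amount of control needed to learn a many-body
Hamiltonian from its dynamics at the optimal rate. A protocol reaches the
Heisenberg limit if it estimates a coefficient to precision $\eps$ in total
evolution time of order $1/\eps$. Repeating short experiments gives only the
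standard quantum limit $1/\eps^2$.

The known scalable protocols at the Heisenberg limit all intervene in the
dynamics. Huang, Tong, Fang and Su~\cite{HTFS} apply single-qubit pulses at a
rate that grows as $\eps$ decreases. Dutkiewicz, O'Brien and
Schuster~\cite{DOS} and Bakshi, Liu, Moitra and Tang~\cite{BLMT} cancel an
estimate of the Hamiltonian with multi-qubit control. Ref.~\cite{DOS} asks
whether control of the single-qubit terms alone can replace such cancellation.
For a fixed number of qubits, Brahmachari, Zhu, Marvian and Tong~\cite{BZMT}
showed that it can, using static fields of constant strength.

Shin, Lee, Marvian and Tong~\cite{SLMT} extended the static approach to large
lattices. Their basic experiment applies a strong field in a ball around the
measured qubit and prepares the qubits of that ball. The state outside the ball
is arbitrary~\cite[Theorem 4.1]{SLMT}. By prethermalization~\cite{ADHH}, the
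field creates a charge that is conserved for a time nearly exponential in the
field strength. To cover an experiment of length $1/\eps$, both the strength and
the volume of the field grow polylogarithmically in $1/\eps$.

That growth comes from a lower bound on the lifetime of one particular symmetry.
The true lifetime could be longer, and a better field pattern might create a
symmetry that is exact. This does happen in some systems. A strong longitudinal
field on one site of an XX chain binds a fermionic mode whose occupation is
conserved forever. We are led to ask:
\begin{quote}
\textit{Can single-qubit fields of bounded total strength always protect local
information indefinitely, or must their strength grow with the target
precision?}
\end{quote}

We show that it must grow, and for static fields we determine the rate. The main
step is an \emph{upper} bound on the lifetime of local observables that holds
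for all field patterns at once. Perturbation theory is poorly suited to this
task. Decay in a strong field first occurs at a high order, and the learner may
tune the field to cancel any particular decay channel. We instead construct a
quantity that increases along the evolution of every operator, whatever the
field.

\subsection{Problem setup}\label{sec:setup}

Place a qubit at each vertex of the Bethe lattice, the infinite tree of degree
$\Delta+1$. We consider Hamiltonians
\begin{equation}\label{eq:H}
 H=\frac12\sum_{\{x,y\}}\sum_{\alpha,\beta=1}^3
 J^{\alpha\beta}_{xy}\sigma_x^\alpha\sigma_y^\beta+\sum_x\zeta_x\cdot\sigma_x,
\end{equation}
where the first sum runs over edges, all coefficients are real, and
$J_{yx}=J_{xy}^{\mathsf T}$. We call $H$ \emph{admissible} if
$|J^{\alpha\beta}_{xy}-\delta_{\alpha\beta}|\le\eta$ and $|\zeta_x|\le\eta$
everywhere, for a small constant $\eta>0$. The admissible Hamiltonians form a
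neighborhood of the Heisenberg model, and need not have any symmetry.

The learner applies measurable fields $h_x(t)\in\mathbb R^3$, so that the system
evolves under $H+\sum_xh_x(t)\cdot\sigma_x$. The fields have \emph{strength at
most $W$} if
\begin{equation}\label{eq:W}
 \sum_x\max\{|h_x(t)|-\eta,\,0\}\le W\qquad\text{for all }t.
\end{equation}
Fields weaker than $\eta$ are thus free of charge on all qubits simultaneously.
A field $\nu$ on $V$ qubits has strength at most $\nu V$.

For the learning problem, fix $H$ satisfying the admissibility bounds with
$\eta/2$ in place of $\eta$. Fix also a non-identity Pauli operator $P$ on a
vertex or an edge. The unknown Hamiltonian is $H+\lambda P$ with
$|\lambda|\le\eta/4$, which is admissible. It is restricted to the ball of
radius $r$ around the support of $P$. The learner knows $H$ and $P$, and must
estimate $\lambda$ within $\eps$ with probability at least $2/3$. A lower bound
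for this task also applies to learning all coefficients.

An experiment with \emph{$m$ prepared qubits} has three steps.
\begin{enumerate}[label=(\roman*)]
\item Choose a set $B$ of at most $m$ qubits and any state on $B$. The other
qubits are maximally mixed and uncorrelated with $B$. The learner may hold a
reference system that purifies the whole state.
\item Evolve for a chosen time under chosen fields.
\item Perform any measurement on all qubits and the reference.
\end{enumerate}
A protocol is a finite sequence of experiments, each chosen from the classical
outcomes of the earlier ones. Its cost $T$ is the worst-case sum of the
evolution times. Because of the reference system, known uniformly random product
states that are independent of the fields already fit the model with $m=0$. The
basic experiment of~\cite{SLMT} has this form, with $m$ equal to the volume of
the controlled ball.

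\subsection{Main result}

Throughout, $\Delta$ is a fixed, sufficiently large integer. The positive
constants $\eta,c,C,p$ depend only on $\Delta$.

\begin{theorem}[Optimal evolution time at field strength $W$]\label{thm:main}
Let $0<\eps\le\eta/12$ and $r\ge C/\eps^2$. Consider protocols with $m$ prepared
qubits and fields of strength at most $W$.
\begin{enumerate}[label=(\roman*)]
\item If the fields are static within each experiment, every successful protocol
has
\begin{equation}
 T\ge c\max\left\{\frac1\eps,\ \frac{e^{-CW}}{(m+1)\,\eps^2}\right\}.
\end{equation}
\item For arbitrary time-dependent fields, the same bound holds with $e^{-CW}$
replaced by $e^{-CW^p}$.
\item If $W\ge C$ and $m\ge1$, there is a successful protocol with static fields
and
\begin{equation}
 T\le C\left(\frac1\eps+\frac{e^{-cW}}{\eps^2}\right).
\end{equation}
\end{enumerate}
\end{theorem}

At fixed $W$ and $m$, Heisenberg scaling therefore ends at a precision
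$e^{-\Theta(W)}$, and the standard quantum limit takes over. If
$m\le\eps^{-o(1)}$, any polynomial improvement over the standard quantum limit
needs static fields of strength $\Omega(\log(1/\eps))$. Part (ii) covers every
pulse sequence in which the amplitude and the number of simultaneously driven
qubits are bounded. Such sequences cannot beat the standard quantum limit
asymptotically, however long or well designed they are.

The lower bounds rest on the following dynamical statement. Let $\tau$ be the
normalized trace, let $\norm O^2=\tau(O^\dagger O)$, and let $\cU(t,s)$ be the
evolution $O\mapsto U(t,s)OU(t,s)^\dagger$ on the infinite tree. An operator has
\emph{size at most $k$} if it is a combination of Pauli strings of weight at
most $k$.

\begin{theorem}[Relaxation in arbitrarily strong fields]\label{thm:relax}
Let $H$ be admissible and let the fields have strength at most $W$. Put
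\begin{equation}\label{eq:gamma}
 \gamma=e^{-C(1+W)}\ \text{ for static fields},\qquad
 \gamma=e^{-C(1+W)^p}\ \text{ in general}.
\end{equation}
If $O,O'$ have sizes at most $k,k'$ and $\tau(O)=0$, then for all $t\ge s$,
\begin{equation}
 \bigl|\tau\bigl(O'\,\cU(t,s)O\bigr)\bigr|
 \le4e^{k+k'}e^{-\gamma(t-s)}\norm O\,\norm{O'}.
\end{equation}
\end{theorem}

In particular, no static field of finite total strength creates a nonzero
traceless conserved operator of finite norm. A strong field $W$ on one qubit
conserves the polarization of that qubit for a time $e^{cW}$
(Lemma~\ref{lem:prethermal}). The static rate in \eqref{eq:gamma} is therefore
optimal up to the value of $C$.

\begin{remark}[Scope]\label{rem:scope}
The hard instances have bounded degree, as in~\cite{HTFS,DOS}, but do not lie on
$\mathbb Z^d$. The theorems thus do not show that the parameters of~\cite{SLMT}
are optimal for Euclidean lattices. The condition on $r$ means that we bound
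protocols whose cost per coefficient is independent of system size. The bound
concerns the total strength \eqref{eq:W}, not the strength per qubit. Some limit
on $m$ is needed for this family: in the Heisenberg model the fully polarized
state is an eigenstate, and a constant field binds a single flipped spin above
it. Finally, the protocol in (iii) uses the knowledge of $H$ and a many-qubit
measurement. Its purpose is to show that (i) is tight.
\end{remark}

\subsection{Comparison with previous works}

Table~\ref{tab:compare} lists the closest lower bounds on control.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|lll}
\hline
Lower bound & Setting & Initial states & Needed for Heisenberg scaling\\
\hline
\cite[Theorem 2]{DOS}, \cite{GMCCH} & special families & arbitrary & some control\\
\cite[Theorem 3]{DOS} & ETH assumed & those obeying ETH & some control\\
\cite[Theorem 2]{BZMT} & one qubit & arbitrary & field $\Omega(1)$\\
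Theorem~\ref{thm:main}(i) & Bethe lattice & $m\le\eps^{-o(1)}$ & total field $\Omega(\log(1/\eps))$\\
\hline
\end{tabular}
\caption{Lower bounds on control in Hamiltonian learning. ETH is the eigenstate
thermalization hypothesis.}
\label{tab:compare}
\end{table}

The first bound of~\cite{DOS} uses a parameter direction that leaves the
spectrum unchanged. As noted there, an added field can remove this obstruction.
The second bound assumes thermalization, so it cannot tell which fields fail to
prevent it. Ref.~\cite{BZMT} proves $T=\Omega(1/(\nu\eps+\eps^2))$ for one qubit
with fields of strength $\nu$ and $o(1/\eps)$ interruptions. Ref.~\cite{CLS}
bounds the dependence on the number of parameters under unrestricted control. To
our knowledge, Theorem~\ref{thm:main} is the first lower bound on field strength
for learning a closed many-body system that diverges as $\eps\to0$.

Rigorous prethermalization theory~\cite{ADHH,MKS} bounds lifetimes from below,
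and Theorem~\ref{thm:relax} is a converse for our family. Limits on pulsed
decoupling were proved in~\cite{KEV} for a qubit dephased by a bosonic bath.

Several of our tools have antecedents. Operator size and its growth are studied
in~\cite{RSS,Parker}, and imaginary-time growth on the Bethe lattice
in~\cite{AD}. The commutator bound of Proposition~\ref{prop:accel} resembles an
exact identity for growing and pruning rooted trees~\cite{Hoffman}. Deducing
decay from a positive commutator or a complex dilation follows
Mourre~\cite{Mourre} and Aguilar and Combes~\cite{AC}; see~\cite{JP} for a spin
coupled to a free field. Exponential weights are the standard way to exclude
bound states~\cite{FH}, and to show that a trapped wave escapes at no less than
an exponentially small rate~\cite{Burq,Datchev}. Section~\ref{sec:escape} proves
an estimate of this kind for an interacting many-body system, with operator size
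in the role of the radial coordinate.

\subsection{Outlook}

It remains open whether Theorem~\ref{thm:main}(i) has an analogue on
$\mathbb Z^d$. There the boundary of a large set is negligible compared with its
volume, and our starting inequality is no longer available. It is also open
whether static fields of large constant strength on \emph{every} qubit can give
size-independent Heisenberg scaling on all bounded-degree graphs. That question
is closely tied to many-body localization. Our exponent $p$ is not optimized,
and we do not know whether time-dependent fields can beat the lifetime $e^{CW}$.

\section{Technical overview}

Let $P(s)$ be the Heisenberg evolution of $P$. An experiment of length $t$ is
sensitive to $\lambda$ through the operator $\int_0^tP(s)\,ds$. The mean square
of this operator grows like $t^2$ while $P$ overlaps a conserved quantity, and
like $t/\gamma$ once correlations decay at rate $\gamma$. The task is to bound
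$\gamma$ from below for all fields.

\subsection{Operator size and its acceleration}

Regard an operator as a wave function on Pauli strings, and let $\cN$ count the
non-identity factors of a string. A commutator with a two-qubit Pauli changes
$\cN$ by exactly one. A commutator with a single-qubit Pauli preserves it. The
generator of the evolution therefore has the form
\[
 L=a+a^\dagger+D,
\]
where $a$ lowers the size, $a^\dagger$ raises it, and $D$ contains all the
fields. The velocity of the size is $A=i[L,\cN]=i(a-a^\dagger)$, which does not
depend on the fields. This is where we use that the control acts on single
qubits. Two-qubit control of constant total strength could simply cancel the
couplings around $P$.

On a tree of large degree, most neighbors of a finite set lie outside the set.
We use this to prove $[a,a^\dagger]\ge\cN$. The acceleration $i[L,A]$ is then at
least of order $\cN-CW$. Large operators are pushed towards larger sizes, but a
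strong field can trap operators of size $O(W)$.

\subsection{Escaping from a strong field}

\paragraph{Reweighting the velocity.}
We give the transition between sizes $N$ and $N+1$ a weight $w_N$. If $w_N$
increases quickly enough inside the trap, the contribution of the field to the
acceleration becomes negligible. The weight must also level off, since otherwise
a tiny tail at very large size could account for all the growth. Levelling off
produces a negative term. If it is done slowly, the bound $[a,a^\dagger]\ge\cN$
absorbs that term. The weight then spans a range $e^{C(1+W)^p}$, and the
argument works for any time dependence.

\paragraph{The optimal rate for static fields.}
To reach the range $e^{C(1+W)}$, the weight has to level off faster, and the
negative term is no longer small. However, it involves only the combination
$a+a^\dagger=L-D$. For a wave of frequency $|E|\lesssim W$, this combination is
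of order $W$, which is small enough. A wave of much higher frequency is
controlled inside the trap by its amplitude just outside. So the acceleration is
positive at each fixed frequency. A time average turns these separate statements
into a single operator inequality.

\subsection{From escape to a bound on learning}

The result is a corrected velocity $\tA$ with $i[L,\tA]\ge\cN/K$, where $K$ is
exponential in $W$ for static fields. Conjugation by $e^{-\theta\tA}$, for small
$\theta$, turns the unitary evolution into a strict contraction. This proves
Theorem~\ref{thm:relax}. The same contraction shows that $m$ prepared qubits are
forgotten after a time $O(m/\gamma)$. Each unit of evolution time then carries
information at most $O((m+1)/\gamma)$, and a two-point test gives
Theorem~\ref{thm:main}.

Section~\ref{sec:prelim} sets up the operator space.
Section~\ref{sec:escape} constructs $\tA$, Section~\ref{sec:relax} deduces
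relaxation, and Section~\ref{sec:final} proves the bounds on learning.

\section{Preliminaries}\label{sec:prelim}

The constants $C$ and $c$ may change from line to line. The bounds of
Sections~\ref{sec:space} and~\ref{sec:sums} are uniform in $\eta\le1$.

\subsection{The space of operators}\label{sec:space}

Let $\cH$ be the completion of the local operators in the inner product
$\ip uv=\tau(u^\dagger v)$. The Pauli strings form an orthonormal basis. A site
is \emph{occupied} in a string if the string acts nontrivially there. Let $n_x$
project onto strings that occupy $x$, and let $\cN=\sum_xn_x$. We write $\cH_N$
for the eigenspace $\cN=N$, $v_N$ for the component of $v$ in $\cH_N$, and
$\Pi_M$ for the projection onto $\cH_1\oplus\dots\oplus\cH_M$. Let $\cD$ be the
space of vectors with finitely many nonzero components $v_N$. Operator
inequalities are meant as quadratic forms on $\cD$. The usual operator norm of
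an observable is denoted by $\norm\cdot_\infty$.

On one site, write $\ket0=I$ and $\ket\alpha=\sigma^\alpha$. Define
\[
 b^\alpha=\ket0\!\bra\alpha,\qquad S^\alpha\ket0=0,\qquad
 S^\alpha\ket\beta=i\sum_\mu\epsilon_{\alpha\beta\mu}\ket\mu .
\]
The $S^\alpha$ are spin-one matrices on the occupied states, so
$S_x\cdot S_x=2n_x$. Left and right multiplication by $\sigma^\alpha$ are
$b^\alpha+b^{\alpha\dagger}+S^\alpha$ and $b^\alpha+b^{\alpha\dagger}-S^\alpha$.
The commutator with the controlled Hamiltonian is therefore
\begin{equation}\label{eq:L}
 L(t)=a+a^\dagger+D(t),\qquad
 a=\sum_{(x,y)}\sum_{\alpha,\beta}J_{xy}^{\alpha\beta}S_x^\alpha b_y^\beta,
 \qquad D(t)=2\sum_x(\zeta_x+h_x(t))\cdot S_x,
\end{equation}
where $(x,y)$ runs over ordered pairs of neighbors. The map $a$ sends
$\cH_{N+1}$ to $\cH_N$, and $D(t)$ preserves $\cH_N$. Also $a\cH_1=0$, and
$a,a^\dagger,D(t)$ all annihilate $I$.

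The infinite-volume evolution exists by the Lieb--Robinson bound~\cite{NSY}. It
preserves $\tau$, so $\cU(t,s)$ extends to a unitary propagator on $\cH$ with
generator $-iL(t)$.

\subsection{Local sums}\label{sec:sums}

A \emph{local sum} is an expression $M=\sum_XM_X$, where $M_X$ acts on the sites
of a finite set $X$, and both $M_X$ and $M_X^\dagger$ annihilate the strings
that leave $X$ unoccupied. Put $\norm M_\loc=\sup_x\sum_{X\ni x}\norm{M_X}$.

\begin{lemma}\label{lem:local}
A local sum satisfies
$|\ip u{Mv}|\le\norm M_\loc\norm{\cN^{1/2}u}\,\norm{\cN^{1/2}v}$. If the terms
of $M$ and $M'$ act on at most $k$ and $k'$ sites, then $[M,M']$ is a local sum
with terms on at most $k+k'-1$ sites, and
$\norm{[M,M']}_\loc\le2(k+k')\norm M_\loc\norm{M'}_\loc$.
\end{lemma}

\begin{proof}
Let $n_X\le\sum_{x\in X}n_x$ project onto the strings that occupy some site of
$X$. Then $M_X=n_XM_Xn_X$ and $\sum_X\norm{M_X}n_X\le\norm M_\loc\,\cN$.
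Cauchy--Schwarz gives the first claim. For the second, only overlapping pairs
$X,X'$ contribute, and a site of $X\cup X'$ lies in $X$ or in $X'$.
\end{proof}

Split $\zeta_x+h_x(t)$ into a part of length at most $2\eta$ and a remainder
whose lengths sum to at most $W$. Apply Lemma~\ref{lem:local} to the first part
and the triangle inequality to the second. For $v\in\cH_N$ we obtain
\begin{equation}\label{eq:basic}
 \norm{av},\ \norm{a^\dagger v}\le CN\norm v,\qquad
 \norm{Dv},\ \norm{[a,D]v}\le C(\eta N+W)\norm v .
\end{equation}

\subsection{Acceleration on the Bethe lattice}

\begin{proposition}\label{prop:accel}
If $\Delta$ is large enough and $\eta$ is small enough, every admissible $H$
satisfies $[a,a^\dagger]\ge\cN$.
\end{proposition}

The proof is in Appendix~\ref{app:accel}. It is the only place where the tree is
used. The rest of the argument applies to two-body Hamiltonians on any
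bounded-degree graph for which this inequality holds.

\section{Escape operators for strong fields}\label{sec:escape}

The proofs for this section are in Appendix~\ref{app:escape}. Recall that
$A=i(a-a^\dagger)$.

\begin{definition}\label{def:escape}
Let $K\ge1+W$. A \emph{$K$-escape operator} is a time-independent symmetric map
$\tA=A+R$ from $\cD$ to $\cD$ such that $\tA I=0$ and
\begin{equation}\label{eq:escape}
 \norm{e^{\cN}Re^{\cN}}\le K,\qquad i[L(t),\tA]\ge K^{-1}\cN\quad\text{for all }t.
\end{equation}
\end{definition}

The first condition says that $\tA$ differs appreciably from $A$ only at small
sizes.

\subsection{The weighted commutator estimate}

Given a nonincreasing sequence of positive numbers $\rho_1,\rho_2,\dots$, set
\begin{equation}\label{eq:weights}
 d_0=1,\qquad d_N=\rho_1\cdots\rho_N,\qquad w_N=d_0+\dots+d_N,\qquad
 \kappa_N=\frac{\rho_N}{\rho_{N+1}}-1\ge0 .
\end{equation}
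Let $w$ act as $w_N$ on $\cH_N$, and put $A_w=i(wa-a^\dagger w)$. For $v\in\cD$
and $N\ge1$, write
\[
 g_N=Nw_N\norm{v_N}^2,\qquad s_N=a^\dagger v_{N-1}+av_{N+1}.
\]
Thus $s_N$ is the component of $(a+a^\dagger)v$ in $\cH_N$.

\begin{lemma}\label{lem:weighted}
For small enough $\eta$ there are constants $C_1\ge1$ and $\delta\in(0,1]$ with
the following property. Let $N_0=\lceil C_1(1+W)\rceil$ and $N_*\ge1$. Suppose
\begin{equation}\label{eq:conditions}
 \rho_{N+1}\ge(N_0/N)^2\quad(1\le N<N_0),\qquad
 \kappa_N\le\delta/N\quad(N\ge N_*).
\end{equation}
Then for all $t$ and all $v\in\cD$,
\begin{equation}\label{eq:weighted}
 \ip v{i[L(t),A_w]v}\ge\frac12\sum_{N\ge1}g_N
 -\sum_{1\le N<N_*}\kappa_Nd_{N-1}\norm{s_N}^2 .
\end{equation}
\end{lemma}

For time-dependent fields we take
\begin{equation}\label{eq:rho-general}
 \rho_N=2N_0^2N^{-\delta},\qquad N_*=1 .
\end{equation}
Both conditions in \eqref{eq:conditions} hold, and the last sum in
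\eqref{eq:weighted} is empty.

\subsection{Static fields}

For static fields we take $N_*=N_0$ and
\begin{equation}\label{eq:rho-static}
 \rho_N=\beta\,\max\{1,N_0/N\}^2\,\min\{1,N_1/N\}^\delta,
\end{equation}
with a constant $\beta\ge4$ and an integer $N_1>N_0$ to be chosen. Again
\eqref{eq:conditions} holds. For $N<N_0$ we have $\kappa_N\le3/N$ and
$d_{N-1}=d_N/\rho_N\le w_NN^2/(\beta N_0^2)$. The last sum in
\eqref{eq:weighted} is therefore at most
\begin{equation}\label{eq:B}
 \cB(v):=\frac3{\beta N_0^2}\sum_{1\le N<N_0}Nw_N\norm{s_N}^2 .
\end{equation}
The next lemma shows that this loss is harmless at each fixed frequency.

\begin{lemma}\label{lem:frequency}
If $\beta$ is a large enough constant, then for all $N_1>N_0$, $E\in\mathbb R$
and $v\in\cD$,
\begin{equation}
 \cB(v)\le\frac18\sum_{N=1}^{N_0+1}g_N+w_{N_0}\norm{\Pi_{N_0}(L-E)v}^2 .
\end{equation}
\end{lemma}

We remove the last term by adding a bounded correction to $A_w$, in the spirit
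of the Kalman--Yakubovich--Popov lemma of control theory~\cite{Rantzer}. This
gives the main technical result.

\begin{theorem}[Existence of escape operators]\label{thm:escape}
Let $H$ be admissible and let the fields have strength at most $W$. There is a
$K$-escape operator with $K=e^{C(1+W)^p}$, where $p=2/\delta$. If the fields are
static, there is one with $K=e^{C(1+W)}$.
\end{theorem}

\section{Relaxation}\label{sec:relax}

\subsection{A norm in which the evolution contracts}

\begin{proposition}\label{prop:contract}
A $K$-escape operator $\tA$ is essentially self-adjoint on $\cD$. Put
$\theta=cK^{-4}$ and $\gamma=\theta/(2K)$, and define
$\norm u_*=\norm{e^{-\theta\tA}u}$ on the domain of $e^{-\theta\tA}$. For small
enough $c$:
\begin{enumerate}[label=(\roman*)]
\item $\norm{e^{\pm\theta\tA}u}\le2e^k\norm u$ if $u$ has size at most $k$;
\item $\norm{\cU(t,s)u}_*\le e^{-\gamma(t-s)}\norm u_*$ if $\tau(u)=0$ and
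$t\ge s$;
\item $\norm{uP}_*\le2\norm u_*$ for every Pauli string $P$ of weight at most two.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:relax}. With $K$ from
Theorem~\ref{thm:escape}, this $\gamma$ is at least the rate in
\eqref{eq:gamma} for a suitable $C$.

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
The correlation equals $\ip{e^{\theta\tA}O'^\dagger}{e^{-\theta\tA}\cU(t,s)O}$.
Apply Cauchy--Schwarz and then parts (ii) and (i) of
Proposition~\ref{prop:contract}.
\end{proof}

\subsection{Sensitivity of one experiment}

Let $P(s)=\cU(s,0)^{-1}P$ and $\overline P_t=\int_0^tP(s)\,ds$. An initial state
with $m$ prepared qubits has the form $O\mapsto\tau(\omega O)$. Here $\omega$
has size at most $m$, $\tau(\omega)=1$, and $\norm\omega\le2^{m/2}$.

\begin{lemma}\label{lem:sensitivity}
Under the hypotheses of Theorem~\ref{thm:relax},
$\tau(\omega\overline P_t^{\,2})\le C(m+1)\,t/\gamma$ for all $t\ge0$.
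\end{lemma}

\begin{proof}
Let $\omega(s)=\cU(s,0)\omega$. Proposition~\ref{prop:contract}(i) and (ii),
applied to $\omega-I$, give $\norm{\omega(s)}_*\le1+2e^{2m-\gamma s}$. For
$s\le s'$, invariance of the trace gives
\[
 \tau\bigl(\omega P(s)P(s')\bigr)=\ip P{\cU(s',s)[\omega(s)P]} .
\]
The identity component of $\omega(s)P$ does not contribute, and removing it does
not increase $\norm\cdot_*$. By Proposition~\ref{prop:contract}, the modulus of
this expression is at most $Ce^{-\gamma(s'-s)}+Ce^{2m-\gamma s'}$. It is also at
most $1$, being the expectation of a unitary in a state. Hence
\[
 \tau(\omega\overline P_t^{\,2})
 =2\Re\int_0^t\!\!\int_0^{s'}\tau\bigl(\omega P(s)P(s')\bigr)\,ds\,ds'
 \le\frac{Ct}\gamma+2t\int_0^\infty\min\{1,Ce^{2m-\gamma s'}\}\,ds' .
\]
The last integral is at most $C(m+1)/\gamma$.
\end{proof}

\section{Optimal evolution time}\label{sec:final}

\subsection{The lower bounds}

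We use Le Cam's two-point method, as do~\cite{HTFS,BZMT}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
We may assume $T\le\eps^{-2}$. Consider one experiment of length $t\le T$, and
extend its fields by zero outside the ball. By the Lieb--Robinson
bound~\cite{NSY}, the evolutions of $P$ for time $s$ in the ball and in the
infinite tree differ by at most $Ce^{Cs-r}$ in operator norm. The constants do
not depend on the fields, because on-site terms can be removed in the
interaction picture. If $r$ is a large enough multiple of $\eps^{-2}$, the two
versions of $\overline P_t$ therefore differ by at most $\sqrt t$. Together with
Lemma~\ref{lem:sensitivity} and $\norm{\overline P_t}_\infty\le t$, this shows
that in the ball
\[
 \tau(\omega\overline P_t^{\,2})\le\Phi t,\qquad
 \Phi:=\min\{T,\ C(m+1)/\gamma\},
\]
uniformly for $|\lambda|\le\eta/4$.

Let $\psi_\lambda$ be the purified final state. By Duhamel's formula,
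$\norm{\partial_\lambda\psi_\lambda}^2=\tau(\omega\overline P_t^{\,2})$. Thus
$\norm{\psi_{3\eps}-\psi_0}^2\le9\eps^2\Phi t$, and
\[
 |\ip{\psi_0}{\psi_{3\eps}}|\ge1-\xi t,\qquad \xi:=\tfrac92\eps^2\Phi .
\]
For any measurement, the affinity $\int\sqrt{dp_0\,dp_{3\eps}}$ of the two
outcome distributions is at least this overlap.

We claim that the affinity of the two full transcript distributions is at least
$1-\xi T$. This is trivial if $\xi T\ge1$. Otherwise, condition on the learner's
random choices and use induction on the number of experiments. If the first one
has length $t$, every continuation costs at most $T-t$. The affinity is then at
least $(1-\xi t)(1-\xi(T-t))\ge1-\xi T$.

A successful protocol distinguishes $\lambda=0$ from $\lambda=3\eps$, so the
transcript distributions have total variation distance at least $1/3$. Their
affinity is therefore at most $\sqrt{8/9}<17/18$. It follows that
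$\eps^2\Phi T\ge1/81$. Both claims now follow from the definition of $\Phi$ and
\eqref{eq:gamma}.
\end{proof}

\subsection{A matching protocol}

After a change of local bases, $P=Z_x$ or $P=Z_xZ_y$. Put $Q=Z_x$ or
$Q=Z_x+2Z_y$, respectively. The ratio of two between the fields is taken
from~\cite{BZMT,SLMT}. It makes $P$ a function of $Q$. The next lemma is a
standard prethermal estimate for a local field~\cite{ADHH,MKS}. We include a
short proof in Appendix~\ref{app:prethermal}.

\begin{lemma}\label{lem:prethermal}
Let $|\lambda'|\le\eta/4$ and $G=H+\lambda'P+\nu Q$, on any finite ball. If
$\nu\ge C$, then $\norm{e^{itG}Pe^{-itG}-P}_\infty\le1/8$ for
$0\le t\le e^{c\nu}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Take $\nu=W/3$. Suppose that an estimate $\lambda'$ with
$|\lambda-\lambda'|\le\epsilon$ is known, and set
$t=\min\{e^{c\nu},1/(4\epsilon)\}$. Prepare qubit $x$ in $\ket+$ and evolve for
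time $t$ in the field $\nu Q$. As the final measurement, apply the known unitary
$e^{itG}$ and measure the Pauli operator $iX_xP$.

By Lemma~\ref{lem:prethermal} and Duhamel's formula, the combined unitary is
within $\epsilon t/8$ of $e^{-it(\lambda-\lambda')P}$. The mean outcome is
therefore within $\epsilon t/4$ of $\sin(2t(\lambda-\lambda'))$. Since
$2t\epsilon\le1/2$, the mean divided by $2t$ is within
$\epsilon/8+\epsilon/24=\epsilon/6$ of $\lambda-\lambda'$. By Hoeffding's
inequality, $O(\log(1/f)/(\epsilon t)^2)$ repetitions give a new estimate with
error at most $\epsilon/2$, except with probability $f$. We project it onto
$[-\eta/4,\eta/4]$. This stage costs
$O\bigl(\log(1/f)(\epsilon^{-1}+e^{-c\nu}\epsilon^{-2})\bigr)$.

Start from $\lambda'=0$ and the least $j$ with $2^j\eps\ge\eta/4$. Run the stages
with $\epsilon=2^j\eps$ and $f=2^{-j}/3$, decreasing $j$ to $1$. The failure
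probabilities sum to at most $1/3$, and the costs sum to
$O(\eps^{-1}+e^{-c\nu}\eps^{-2})$.
\end{proof}

\section*{Statement on the Use of Artificial Intelligence}
This paper was produced by an AI system. Its proofs have not been independently
refereed.

\appendix

\section{Proof of the acceleration bound (Section~\ref{sec:prelim})}
\label{app:accel}

\begin{proof}[Proof of Proposition~\ref{prop:accel}]
We show that for $J_{xy}^{\alpha\beta}=\delta_{\alpha\beta}$,
\begin{equation}\label{eq:goal}
 [a,a^\dagger]\ge\bigl(\Delta/4-C\sqrt\Delta\bigr)\cN .
\end{equation}
In this appendix $C$ is independent of $\Delta$. Given \eqref{eq:goal}, fix
$\Delta$ so that the right side is at least $2\cN$. Changing the couplings by at
most $\eta$ changes $[a,a^\dagger]$ by a local sum of norm $O_\Delta(\eta)$. The
proposition then follows from Lemma~\ref{lem:local}. It suffices to test
\eqref{eq:goal} on finite combinations $\psi$ of Pauli strings, for which all
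sums below are finite.

Orient the tree so that each vertex has one parent and $\Delta$ children. For a
vertex $x$, define the following sums over its children $y$:
\[
 k_x=\sum_yn_y,\qquad B^\alpha=\sum_yb_y^\alpha,\qquad
 \Sigma^\alpha=\sum_yS_y^\alpha .
\]
Then $\sum_xk_x=\cN$ and $a=\sum_xa_x$, where
\[
 a_x=F_1+F_2,\qquad F_1=S_x\cdot B,\qquad F_2=b_x\cdot\Sigma .
\]
The map $F_1$ empties a child of an occupied $x$, and $F_2$ empties $x$. Put
$\mathsf b_x=\sum_\alpha B^{\alpha\dagger}B^\alpha$. On the subspace $k_x=k$,
\begin{equation}\label{eq:star-basic}
 \mathsf b_x\le k(\Delta-k+1),\qquad F_1^\dagger F_1\le2\mathsf b_x,\qquad
 \norm{F_2}^2\le k(k+1).
\end{equation}
For the first bound, each coefficient of $B^\alpha\psi$ is a sum of
$\Delta-k+1$ coefficients of $\psi$. Each coefficient of $\psi$ occurs $k$ times
in total, so Cauchy--Schwarz applies. The second bound follows from
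$S_x\cdot S_x\le2$, and the third from
$F_2F_2^\dagger=(1-n_x)\,\Sigma\cdot\Sigma$.

\medskip\noindent\textbf{Step 1: one vertex and its children.}
Since $F_1^\dagger F_2=0$,
\begin{equation}\label{eq:star}
 [a_x,a_x^\dagger]=[F_1,F_1^\dagger]+[F_2,F_2^\dagger]
 +\bigl(F_1F_2^\dagger+F_2F_1^\dagger\bigr).
\end{equation}
The second commutator is at least $-k(k+1)n_x$. The first is
\[
 [F_1,F_1^\dagger]
 =\sum_{\alpha,\beta}S_x^\alpha S_x^\beta\,[B^\alpha,B^{\beta\dagger}]+\mathsf h,
 \qquad
 \mathsf h=\sum_{\alpha,\beta}[S_x^\alpha,S_x^\beta]\,B^{\beta\dagger}B^\alpha .
\]
Because $[b^\alpha,b^{\beta\dagger}]
=\delta_{\alpha\beta}\ket0\!\bra0-\ket\beta\!\bra\alpha$, the first sum is at
least $(2\Delta-11k)n_x$.

To bound $\mathsf h$, regard the $k$ occupied children as $k$ bosons at distinct
positions, with one-particle space $\mathbb C^\Delta\otimes\mathbb C^3$. Each
$b_y^\alpha$ is the restriction of a bosonic annihilation operator. Let $\pi_i$
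project the position of the $i$th boson onto the uniform vector, and let $S_i$
be its spin. We have
$[S^\alpha,S^\beta]=\sum_\mu\bra\beta S^\mu\ket\alpha S^\mu$. Hence
$\mathsf b_x$ and $\mathsf h$ are the compressions, to the subspace of distinct
positions, of
\[
 \Delta\sum_i\pi_i\qquad\text{and}\qquad\Delta\sum_i\pi_i\,S_x\cdot S_i .
\]
The $\pi_i$ commute with each other and with all spins. Suppose exactly $j\ge1$
of them equal one. Those bosons have total spin at most $j$, so addition of
angular momenta gives $\sum_i\pi_iS_x\cdot S_i\ge-(j+1)\ge-2j$. For $j=0$ the sum
vanishes. Therefore
\[
 \mathsf h\ge-\mathsf b_x-\Delta,\qquad \mathsf h\ge-2\mathsf b_x .
\]
The two commutators in \eqref{eq:star} thus have a nonnegative sum on $n_x=0$.
On $n_x=1$, their sum is at least
\[
 2\Delta\quad(k=0),\qquad 2\Delta-2\mathsf b_x-13\quad(k=1),\qquad
 2\Delta-(k+1)\Delta-13k\quad(k\ge2).
\]

The last term in \eqref{eq:star} connects the subspaces $(n_x,k_x)=(0,s)$ and
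$(1,s-1)$, for $1\le s\le\Delta$. By \eqref{eq:star-basic}, its norm there is at
most
\[
 \xi_s=s\sqrt{2(s+1)(\Delta-s+1)}\le s(\Delta+2)/\sqrt2 .
\]
It is bounded below by the operator equal to $-2\xi_s$ on the first subspace and
$-\xi_s/2$ on the second. We collect these losses in three cases.
\begin{itemize}
\item If $n_x=0$, the loss is $2\xi_k\le\frac32k\Delta+3k$.
\item If $n_x=1$ and $k\ge10$, then
$(k+1)\Delta+\xi_{k+1}/2\le\frac32k\Delta+k$, since
$\frac{11}{10}\bigl(1+\frac1{2\sqrt2}\bigr)<\frac32$.
\item If $n_x=1$ and $k\le9$, then $\xi_{k+1}\le C\sqrt\Delta$. Also
$k+1\le\frac32k$ when $k\ge2$.
\end{itemize}
Let $\chi_x$ project onto $n_x=k_x=1$. We have shown
\begin{equation}\label{eq:star-final}
 [a_x,a_x^\dagger]\ge2\Delta n_x-\tfrac32\Delta(k_x-\chi_x)-2\chi_x\mathsf b_x
 -C\sqrt\Delta\,(n_x+k_x).
\end{equation}

\medskip\noindent\textbf{Step 2: vertices with one occupied child.}
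Let $\ell_x\le\chi_x$ project onto the strings in which the unique occupied
child $y$ of $x$ has $k_y=0$. Let $m_x$ count the children $y$ of $x$ with
$k_y\ge1$. Then $\sum_xm_x\le\cN$, and $B^\alpha$ does not change $m_x$.

Apply the Cauchy--Schwarz argument for \eqref{eq:star-basic} to
$(\chi_x-\ell_x)\psi$. Only $m_x$ children now contribute to each coefficient, so
\[
 \sum_\alpha\norm{B^\alpha(\chi_x-\ell_x)\psi}^2\le\ip\psi{m_x\psi},\qquad
 \sum_\alpha\norm{B^\alpha\ell_x\psi}^2\le\Delta\ip\psi{\ell_x\psi}.
\]
The inequality $(u+v)^2\le(1+\Delta^{-1/2})u^2+(1+\Delta^{1/2})v^2$ gives
\[
 \chi_x\mathsf b_x\le(\Delta+\sqrt\Delta)\,\ell_x+(1+\sqrt\Delta)\,m_x .
\]
In any string, the pairs $(x,y)$ counted by $\ell_x$ are disjoint pairs of
occupied sites, because $k_x=1$ and $k_y=0$. Hence $\sum_x\ell_x\le\cN/2$.
Summing \eqref{eq:star-final} and using $\chi_x\ge\ell_x$, we get
\begin{equation}\label{eq:diagonal}
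 \sum_x[a_x,a_x^\dagger]
 \ge\frac\Delta2\Bigl(\cN-\sum_x\ell_x\Bigr)-C\sqrt\Delta\,\cN
 \ge\Bigl(\frac\Delta4-C\sqrt\Delta\Bigr)\cN .
\end{equation}

\medskip\noindent\textbf{Step 3: neighboring vertices.}
For $y$ with parent $x$, put $e_y=S_x\cdot b_y+b_x\cdot S_y$. This is the only
part of $a_x$ that overlaps $a_y$. The remaining terms of $[a,a^\dagger]$ are
therefore $\sum_y[e_y,a_y^\dagger]$ and its adjoint.

Let $\chi_y'$ project onto $k_y\ge1$. It commutes with $e_y$. Moreover
$a_y=a_y\chi'_y$, $e_y=e_yn_y$ and $\norm{e_y}\le C$. By \eqref{eq:star-basic},
both $\norm{a_y\psi}^2$ and $\norm{a_y^\dagger\psi}^2$ are at most
$C\Delta\ip\psi{(n_y+k_y)\psi}$. Thus
\[
 |\ip\psi{[e_y,a_y^\dagger]\psi}|
 \le C\norm{\chi_y'\psi}\,\norm{a_y^\dagger\psi}+C\norm{a_y\psi}\,\norm{n_y\psi}
 \le C\sqrt\Delta\,\ip\psi{(n_y+k_y)\psi}.
\]
Summing over $y$ and adding \eqref{eq:diagonal} proves \eqref{eq:goal}.
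\end{proof}

\section{Proof of the escape estimates (Section~\ref{sec:escape})}
\label{app:escape}

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
We have $i[L,A_w]=[wa,L]+[wa,L]^\dagger$ and
\[
 [wa,L]=(waa^\dagger-a^\dagger wa)+(wa^2-awa)+w[a,D].
\]
The middle term maps $v_{N+1}$ to $-d_Na^2v_{N+1}$. Put $x_N=a^\dagger v_{N-1}$
and $y_N=av_{N+1}$, so that $s_N=x_N+y_N$ and $x_1=y_0=0$. Using
$2w_N=(w_N+w_{N-1})+d_N$ and $2w_{N-1}=(w_N+w_{N-1})-d_N$, we obtain the identity
\begin{equation}\label{eq:identity}
 \ip v{i[L,A_w]v}=\sum_{N\ge1}\Bigl((w_N+w_{N-1})\ip{v_N}{[a,a^\dagger]v_N}
 +2w_N\Re\ip{v_N}{[a,D]v_{N+1}}+q_N\Bigr),
\end{equation}
where
\[
 q_N=d_{N-1}\norm{x_N}^2-2d_N\Re\ip{x_N}{y_N}+d_{N+1}\norm{y_N}^2 .
\]
By Proposition~\ref{prop:accel}, the first term in \eqref{eq:identity} is at
least $g_N$.

\medskip\noindent\textbf{The field term.}
By \eqref{eq:basic}, the second term has modulus at most
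\[
 C\Bigl(\eta+\frac WN\Bigr)\sqrt{\frac{w_N}{w_{N+1}}}\;(g_N+g_{N+1}).
\]
Since $\rho$ is nonincreasing,
$w_{N+1}\ge\sum_{j=0}^N\rho_{j+1}d_j\ge\rho_{N+1}w_N$. Also $w_{N+1}\ge w_N$.
The first condition in \eqref{eq:conditions} then gives
$\sqrt{w_N/w_{N+1}}\le\min\{1,N/N_0\}$ for all $N\ge1$. So the field terms sum
to at most $2C(\eta+1/C_1)\sum_Ng_N$ in modulus. We choose $\eta$ and $C_1$ to
make this at most $\frac14\sum_Ng_N$.

\medskip\noindent\textbf{The terms $q_N$ with $N\ge N_*$.}
Completing the square gives
\[
 q_N=d_{N-1}\norm{x_N-\rho_Ny_N}^2-\kappa_Nd_{N+1}\norm{y_N}^2
 \ge-\frac\delta N\,w_{N+1}\,C(N+1)^2\norm{v_{N+1}}^2 .
\]
For small enough $\delta$ this is at least $-g_{N+1}/4$.

\medskip\noindent\textbf{The terms $q_N$ with $N<N_*$.}
Write $\rho=\rho_N$ and $\kappa=\kappa_N$. As a quadratic form in $(x_N,y_N)$,
the expression $q_N/d_{N-1}+\kappa\norm{x_N+y_N}^2$ has the matrix
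\[
 \begin{pmatrix}1+\kappa&\kappa-\rho\\ \kappa-\rho&\kappa+\rho^2/(1+\kappa)\end{pmatrix}.
\]
Its diagonal is positive and its determinant is $\kappa(1+2\rho)\ge0$. Hence
$q_N\ge-\kappa_Nd_{N-1}\norm{s_N}^2$. Adding the estimates proves
\eqref{eq:weighted}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frequency}]
Write $\Pi=\Pi_{N_0}$ and $f=\Pi(L-E)v$. Since $W\le N_0$, \eqref{eq:basic} gives
$\norm{\Pi L\Pi}\le C_2N_0$ and $\norm{D\Pi}\le C_2N_0$ for a constant $C_2$. No
constant in this proof depends on $\beta$ or $N_1$.

Suppose first that $|E|\le(C_2+1)N_0$. For $1\le N<N_0$ we have
$s_N=f_N+(E-D)v_N$, so $\norm{s_N}^2\le2\norm{f_N}^2+CN_0^2\norm{v_N}^2$.
Substitution in \eqref{eq:B} gives
\[
 \cB(v)\le\frac C\beta\Bigl(\sum_{N<N_0}g_N+w_{N_0}\norm f^2\Bigr).
\]

Suppose next that $|E|>(C_2+1)N_0$. From $f=(\Pi L\Pi-E)\Pi v+av_{N_0+1}$ we get
\[
 N_0\norm{\Pi v}\le\norm f+CN_0\norm{v_{N_0+1}} .
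\]
By \eqref{eq:basic}, $\sum_{N<N_0}\norm{s_N}^2\le CN_0^2\norm{\Pi v}^2$.
Therefore
\[
 \cB(v)\le\frac C\beta N_0w_{N_0}\norm{\Pi v}^2
 \le\frac C\beta\bigl(g_{N_0+1}+w_{N_0}\norm f^2\bigr).
\]
In both cases it suffices to take $\beta\ge8C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
We first find a bounded self-adjoint $A_1$ such that
\begin{equation}\label{eq:corrected}
 \ip v{i[L(t),A_w+A_1]v}\ge\frac1{16}\sum_Ng_N .
\end{equation}
For time-dependent fields, use the weights \eqref{eq:rho-general} and $A_1=0$.
Then \eqref{eq:corrected} follows from Lemma~\ref{lem:weighted}. Steps 1 and 2
treat static fields, with the weights \eqref{eq:rho-static} and $\beta$ fixed by
Lemma~\ref{lem:frequency}.

\medskip\noindent\textbf{Step 1: time averaging.}
Let $\cF$ be the bounded self-adjoint operator with
\begin{equation}\label{eq:F}
 \ip v{\cF v}=\frac18\sum_{N=1}^{N_0+1}g_N-\cB(v).
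\end{equation}
It satisfies $\cF=\Pi_{N_0+1}\cF\Pi_{N_0+1}$ and $\norm\cF\le CN_0w_{N_0+1}$. For
every $N$,
\begin{equation}\label{eq:product}
 \prod_{j=1}^N\max\{1,N_0/j\}\le N_0^{N_0}/N_0!\le e^{N_0}.
\end{equation}
Hence $\Omega:=\max\{w_{N_0},\norm\cF\}\le e^{CN_0}$, with $C$ independent of
$N_1$.

Let $L_1=\Pi_{N_1}L\Pi_{N_1}$, which is bounded and self-adjoint. For $v$ in the
range of $\Pi_{N_1}$ we have $\Pi_{N_0}(L-E)v=\Pi_{N_0}(L_1-E)v$.
Lemma~\ref{lem:frequency} gives, on this range,
\begin{equation}\label{eq:onshell}
 \ip v{\cF v}\ge-\Omega\norm{(L_1-E)v}^2\qquad\text{for all }E\in\mathbb R .
\end{equation}
Put $t_1=\pi\sqrt{8\Omega}$. Let $\chi(t)=\sqrt{2/t_1}\sin(\pi t/t_1)$ on
$[0,t_1]$, and $\chi=0$ elsewhere. Then $\int\chi^2=1$ and
$\int\chi'^2=1/(8\Omega)$. The function $\phi(t)=\chi(t)e^{-itL_1}v$ satisfies
$(L_1-i\partial_t)\phi=-i\chi'e^{-itL_1}v$. Apply \eqref{eq:onshell} to its
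Fourier transform at each frequency $E$, and integrate over $E$. Plancherel's
theorem yields $\int\ip\phi{\cF\phi}\,dt\ge-\norm v^2/8$. In other words,
\begin{equation}\label{eq:averaged}
 \overline\cF:=\int\chi(t)^2e^{itL_1}\cF e^{-itL_1}\,dt\ge-\tfrac18\Pi_{N_1}.
\end{equation}
Define
\[
 A_1=\int\chi(t)^2\int_0^te^{isL_1}\cF e^{-isL_1}\,ds\,dt .
\]
Then $A_1=\Pi_{N_1}A_1\Pi_{N_1}$, $\norm{A_1}\le t_1\Omega$, and
$i[L_1,A_1]=\overline\cF-\cF$.

\medskip\noindent\textbf{Step 2: removing the truncation.}
Since $\Pi_{N_1}Lv=L_1v+av_{N_1+1}$,
\begin{align*}
 |\ip v{i[L-L_1,A_1]v}|
 &\le2\norm{A_1}\,\norm{\Pi_{N_1}v}\,\norm{av_{N_1+1}}\\
 &\le\tfrac18\norm{\Pi_{N_1}v}^2+C\Omega^3(N_1+1)^2\norm{v_{N_1+1}}^2 .
\end{align*}
We have $w_{N_1+1}\ge d_{N_1}\ge4^{N_1}$. Take $N_1=C_3N_0$ with a large enough
integer constant $C_3$. The last term is then at most $g_{N_1+1}/16$. Combine
this with \eqref{eq:weighted}, \eqref{eq:F}, \eqref{eq:averaged} and
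$\norm{\Pi_{N_1}v}^2\le\sum_Ng_N$. The two occurrences of $\cB(v)$ cancel, and
\[
 \ip v{i[L,A_w+A_1]v}
 \ge\Bigl(\frac12-\frac18-\frac18-\frac18-\frac1{16}\Bigr)\sum_Ng_N .
\]
This is \eqref{eq:corrected}.

\medskip\noindent\textbf{Step 3: normalization.}
Let $\Xi=\sup_{N\ge0}e^{4N}d_N$. We use $\prod_{j\le N}(z/j)\le e^z$ for $z>0$.
For the weights \eqref{eq:rho-general}, $e^4\rho_j=(z/j)^\delta$ with
$z=(2e^4N_0^2)^{1/\delta}$. Thus
\[
 \log\Xi\le\delta z\le C(1+W)^{2/\delta}.
\]
For the weights \eqref{eq:rho-static},
$e^4\rho_j\le\max\{1,N_0/j\}^2(z/j)^\delta$ with $z=N_1(e^4\beta)^{1/\delta}$.
By \eqref{eq:product},
\[
 \log\Xi\le2N_0+\delta z\le C(1+W).
\]
In both cases $w_N$ increases to a limit $w_\infty\in[1,2\Xi]$, and
$0\le1-w_N/w_\infty\le\Xi e^{-4N}$.

Set $\tA=(A_w+A_1)/w_\infty$ and $R=\tA-A$. The map $\tA$ is symmetric,
preserves $\cD$, and annihilates $I$. By \eqref{eq:corrected},
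$i[L(t),\tA]\ge\cN/(32\Xi)$. By \eqref{eq:basic},
\[
 \norm{e^\cN(A_w/w_\infty-A)e^\cN}\le C\Xi .
\]
In the static case, also
$\norm{e^\cN A_1e^\cN}\le e^{2N_1}t_1\Omega\le e^{C(1+W)}$. So
\eqref{eq:escape} holds with the stated values of $K$.
\end{proof}

\section{Proof of contraction (Section~\ref{sec:relax})}\label{app:relax}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
Let $M_P$ denote right multiplication by $P$. It is unitary and changes the size
by at most two. For $|\mu|\le1$ put $\norm u_{(\mu)}=\norm{e^{\mu\cN}u}$.

\medskip\noindent\textbf{Step 1: power series.}
By \eqref{eq:basic} and \eqref{eq:escape}, each $M\in\{A,R,\tA,L(t),M_P\}$ obeys
\[
 \norm{Mu}_{(\mu')}\le\frac{CK}{\mu-\mu'}\norm u_{(\mu)},\qquad-1\le\mu'<\mu\le1 .
\]
Dividing $[\mu',\mu]$ into $j$ equal parts, we find that a product of $j$ such
maps satisfies
\begin{equation}\label{eq:products}
 \norm{M_1\cdots M_ju}_{(\mu')}
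 \le j!\Bigl(\frac{CK}{\mu-\mu'}\Bigr)^j\norm u_{(\mu)} .
\end{equation}
Every vector of $\cD$ is thus analytic for $\tA$. By Nelson's theorem, $\tA$ is
essentially self-adjoint. If $\norm u_{(1/2)}<\infty$ and $|z|\le2\theta$, then
$e^{z\tA}u$ is given by its power series, which converges in
$\norm\cdot_{(1/4)}$. Taking $\mu=1$ and $\mu'=0$ proves (i).

Similarly, for $u\in\cD$ and $0\le t-s\le c/K$, the Dyson series of $-iL$
converges in $\norm\cdot_{(3/4)}$. Its sum is $\cU(t,s)u$. For local $u$ this
follows from finite volumes by dominated convergence, and for other $u$ by
density.

\medskip\noindent\textbf{Step 2: nested commutators.}
We claim that for $j\ge1$ and traceless $v\in\cD$,
\begin{equation}\label{eq:nested}
 |\ip v{\ad_{\tA}^j(L(t))v}|\le j!\,(CK)^{j+1}\ip v{\cN v},\qquad
 \norm{\ad_{\tA}^j(M_P)}\le j!\,(CK)^{j+1}.
\end{equation}
First replace $\tA$ by $A$. The first bound then follows by iterating
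Lemma~\ref{lem:local}, since $\norm{L(t)}_\loc\le CK$. The second follows by
counting. After $i$ commutators each term acts on at most $i+2$ sites, so it
overlaps at most $C(i+2)$ terms of $A$.

The difference $\ad_{\tA}^j(M)-\ad_A^j(M)$ is a signed sum of at most $4^j$
products of $j+1$ factors, each containing a factor $R$. In such a product, pick
one $R$. By \eqref{eq:products}, the factors on its right map $\norm\cdot_{(0)}$
to $\norm\cdot_{(-1)}$. By \eqref{eq:escape}, $R$ maps $\norm\cdot_{(-1)}$ to
$\norm\cdot_{(1)}$. The factors on its left map $\norm\cdot_{(1)}$ back to
$\norm\cdot_{(0)}$. So the product has norm at most $j!\,(CK)^{j+1}$ on $\cH$.
Since $\cN\ge1$ on traceless vectors, \eqref{eq:nested} follows.

\medskip\noindent\textbf{Step 3: the estimates on $\cD$.}
The identity $\tA^nM=\sum_j\binom nj\ad_{\tA}^j(M)\tA^{n-j}$ gives
\begin{equation}\label{eq:conjugation}
 e^{-\theta\tA}Mu=\sum_{j\ge0}\frac{(-\theta)^j}{j!}\ad_{\tA}^j(M)\,e^{-\theta\tA}u
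\end{equation}
for $M\in\{L(t),M_P\}$ and $\norm u_{(3/4)}<\infty$. The double series converges
absolutely by \eqref{eq:products}, which justifies the rearrangement. For
$M=M_P$, \eqref{eq:nested} and \eqref{eq:conjugation} give (iii) on $\cD$.

Let $u\in\cD$ be traceless, and put $z(t)=e^{-\theta\tA}\cU(t,s)u$ for
$0\le t-s\le c/K$. By Step 1, $z(t)$ is absolutely continuous and has finite
$\norm\cdot_{(1/4)}$ norm. It is traceless because $\tA I=0$. The form bounds
\eqref{eq:escape} and \eqref{eq:nested} extend to $z(t)$ by continuity. Compute
$\dot z$ from \eqref{eq:conjugation} with $M=L(t)$. The term $j=0$ does not
change the norm. For almost every $t$ we get
\begin{align*}
 \frac d{dt}\norm z^2
 &\le-2\theta\ip z{i[L(t),\tA]z}+2\sum_{j\ge2}\theta^j(CK)^{j+1}\ip z{\cN z}\\
 &\le\Bigl(-\frac{2\theta}K+4\theta^2(CK)^3\Bigr)\ip z{\cN z}
 \le-\frac\theta K\norm z^2,
\end{align*}
provided $c$ is small in $\theta=cK^{-4}$. This proves (ii) on $\cD$ for short
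times.

\medskip\noindent\textbf{Step 4: extension to all times.}
We show that $\cD$ is a core for $e^{-\theta\tA}$. Let $u\in\cD$ have spectral
measure $\mu_u$ for $\tA$. By Step 1, $\int e^{4\theta|x|}d\mu_u(x)<\infty$. The
measure $(1+e^{-2\theta x})\,d\mu_u(x)$ thus has an exponential moment, so
polynomials are dense in its $L^2$ space. Polynomials in $\tA$ preserve $\cD$.
Hence the closure of $\cD$ in the graph norm of $e^{-\theta\tA}$ contains
$\mathbf 1_{[-n,n]}(\tA)u$ for every $n$. By density, the same holds for every
$u\in\cH$. These vectors form a core.

Since $e^{-\theta\tA}$ is closed, (iii) and the short-time version of (ii) extend
to its whole domain. In particular $\cU(t,s)$ preserves that domain for short
times. Composing short intervals proves (ii) for all $t\ge s$.
\end{proof}

\section{Proof of the prethermal estimate (Section~\ref{sec:final})}
\label{app:prethermal}

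\begin{proof}[Proof of Lemma~\ref{lem:prethermal}]
We run the recursion of~\cite{ADHH} with an equal loss of locality at each step.
For an operator $O=\sum_\sigma c_\sigma\sigma$ expanded in Pauli strings, let
$|O|_\mu=\sum_\sigma|c_\sigma|e^{\mu|\sigma|}$, where $|\sigma|$ is the weight.
For $0\le\mu\le1$ this norm is submultiplicative and dominates
$\norm O_\infty$. Conjugation by $e^{i\phi Q}$ increases it by at most a factor
of two.

Write $G=\nu Q+H_{\rm out}+V_0$, where $H_{\rm out}$ collects the terms that do
not touch the support of $P$. Then $|V_0|_1\le C_0$ for a constant $C_0$. A
string of weight $n$ fails to commute with at most $Cn$ terms of $H_{\rm out}$.
Hence
\begin{equation}\label{eq:out}
 |[H_{\rm out},O]|_{\mu-\kappa}\le C\kappa^{-1}|O|_\mu,\qquad0<\kappa\le\mu\le1 .
\end{equation}

We construct unitaries $Y_j$, starting from $Y_0=I$ and $\widehat D_0=0$, such
that
\begin{gather*}
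 Y_jGY_j^\dagger=\nu Q+H_{\rm out}+\widehat D_j+V_j,\qquad[\widehat D_j,Q]=0,\\
 |V_j|_{1-j\kappa}\le C_02^{-j},\qquad
 |\widehat D_j|_{1-j\kappa}\le4C_0(1-2^{-j}).
\end{gather*}
Decompose $V_j=\sum_{|n|\le6}V^{(n)}$ with $[Q,V^{(n)}]=nV^{(n)}$. Each $V^{(n)}$
is a Fourier coefficient of $e^{i\phi Q}V_je^{-i\phi Q}$, so its norm is at most
twice that of $V_j$. The operator $\Gamma_j=\sum_{n\ne0}V^{(n)}/(\nu n)$ is
anti-Hermitian. It satisfies $[\Gamma_j,\nu Q]=V^{(0)}-V_j$ and
$|\Gamma_j|_{1-j\kappa}\le C\nu^{-1}|V_j|_{1-j\kappa}$. Set
$Y_{j+1}=e^{\Gamma_j}Y_j$ and $\widehat D_{j+1}=\widehat D_j+V^{(0)}$. Then
\[
 V_{j+1}=(e^{\ad_{\Gamma_j}}-1)(H_{\rm out}+\widehat D_j+V_j)
 +\int_0^1(e^{s\ad_{\Gamma_j}}-1)(V^{(0)}-V_j)\,ds .
\]
By \eqref{eq:out} and submultiplicativity,
$|V_{j+1}|_{1-(j+1)\kappa}\le C_4(\nu\kappa)^{-1}|V_j|_{1-j\kappa}$ for a
constant $C_4$. Choose $\kappa=2C_4/\nu$. The induction then continues until
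$j=\lfloor1/\kappa\rfloor$.

At that step, $\norm{Y_j-I}_\infty\le C/\nu$ and
$\norm{V_j}_\infty\le2C_0\,2^{-\nu/(2C_4)}$. Since $P$ is a function of $Q$, it
commutes with $\nu Q+H_{\rm out}+\widehat D_j$. Therefore
\[
 \norm{e^{itG}Pe^{-itG}-P}_\infty
 \le4\norm{Y_j-I}_\infty+2t\norm{V_j}_\infty .
\]
This is at most $1/8$ for $\nu\ge C$ and $t\le e^{c\nu}$.
\end{proof}

\end{document}
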